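# Regular Inference for State Machines with Parameters from One Representative per Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg, Jonsson and Raffelt adapted regular inference to state machines whose inputs carry parameters and whose transitions have conjunctive guards. Their algorithm collects representative inputs for the transitions, and relies on equivalence queries, which a black box cannot answer. We prove that representatives make these queries unnecessary. Given logged words that take each transition at least once, the machine can be identified exactly by membership queries. Their number is polynomial in the size of the log, the arity, and the bit width of the parameters. Parameters may be integers, outputs may be affine functions of them, and no bound on the number of states is needed. The queries are chosen in polynomial time with an NP oracle. Without that oracle, we obtain an error-free polynomial-time simulator that consults the machine only polynomially often in total. We also prove that equivalence queries cannot replace the log. A learner whose conjectures are machines of the original kind needs $m^{\Omega(\log m/\log\log m)}$ queries, or conjectures of that size, to infer machines with $m$ transitions.

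## 1 Introduction

Regular inference builds a model of a component by experimenting with it. In Angluin's algorithm [Ang87], *membership queries* run the system under test (SUT) on chosen words, and *equivalence queries* ask whether a conjectured model is right. Only the first kind can be carried out on a black box. The second is usually approximated by testing, and the guarantee of correctness is then lost.

Protocol messages make matters worse, since their parameters yield an exponentially large alphabet. Berg, Jonsson and Raffelt [BJR06] therefore studied *parameterized systems*, whose transitions are guarded by conjunctions over boolean parameters. They hoped for an effort proportional to the description of the system, and sought it by keeping a representative input for each transition. Their bound, however, refers to an expanded system, in which one guard with $k$ conjuncts becomes $2^k$ transitions. Their algorithm also needs more equivalence queries than Angluin's. They left non-boolean parameters and output data for future work.

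Later work has treated richer guards. Argyros and D'Antoni [AD18] reduce the inference of symbolic automata to that of their guards, for which one can use the algorithms of [Bsh95, BK98]. Symbolic Mealy machines are treated in [IWS25]. These methods retain equivalence queries. Huang and Peleska [HP26] replace them by complete tests, but need a bound on the number of states, together with branching conditions and output expressions obtained by static analysis.

A different assumption goes back to Angluin [Ang81]: a finite automaton can be identified by membership queries, given a sample that exercises its live transitions. Applied to a parameterized system, this asks for a sample containing every live concrete input at every state. A log or a regression suite can at best be expected to take every *symbolic* transition. It then shows one point of each guard, and does not tell which points belong to the same guard.

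In this paper, we show that this is enough, and that it achieves something which equivalence queries do not.

1. A log that covers the transitions permits exact inference with polynomially many membership queries (Theorem 2). This holds for integer parameters and affine outputs. Such a log also yields a complete conformance test of polynomial size (Theorem 3).
2. Without a log, the goal of [BJR06] cannot be reached by any learner whose conjectures are parameterized systems, even with unlimited computation (Theorem 4).

The first result bounds the number of queries. To finish the inference in polynomial time, we use an NP oracle on explicit formulas. Whether this oracle can be avoided is left open.

Several ingredients are borrowed. Walking from one input towards another, and excluding everything behind the end point, comes from Bshouty's monotone theory [Bsh95]. Membership queries were combined with an NP oracle to learn monotone functions in [BCG+96]. The binary search along a word is due to Rivest and Schapire [RS93].

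The lower bound follows the certificate method of [HPRW96], which Hellerstein and Raghavan [HR05] applied to DNF conjectures of slightly superlinear size. Our construction uses the sink function of [CMS20], pointers in the spirit of [GPW18], and the parity argument of [ABHK02].

*Organization.* Section 2 defines systems and logs. Section 3 introduces the table kept by the learner and shows when it describes the SUT. Section 4 gives the algorithm and its consequences, Section 5 the lower bounds, and Section 6 conclusions.

## 2 Parameterized Systems and Logs

Let $Act$ be a finite set of actions of arity at most $k$, where $k\ge1$. A *symbol* is an action with parameter values from $\{0,\dots,2^b-1\}$. When the action is clear, we identify a symbol with its vector of values. A *guard* is a satisfiable conjunction of constraints $p_i\le c$ and $p_i\ge c$ on the parameters of one action. We identify it with the box of symbols that satisfy it.

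**Definition 1.** A *parameterized system* $\mathcal P$ has finitely many states, all reachable from an initial state, and transitions $\langle q,G,o,q'\rangle$. Here $G$ is a guard and $o$ is an affine map from parameter values to integer vectors of a fixed dimension. For each state $q$, every symbol lies in the guard of exactly one transition from $q$. □

We write $m$ for the number of transitions and $\delta(w)$ for the state reached by the word $w$. For nonempty $w$, let $\lambda(w)$ be the output produced by its last symbol. A membership query returns $\lambda(w)$. Two systems, or two states, are *equivalent* if they define the same function $\lambda$.

The systems of [BJR06], which we call *boolean acceptors*, are the case where $b=1$ and $o$ is the constant that tells whether $q'$ is accepting. One more query determines whether the empty word $\varepsilon$ is accepted.

**Definition 2.** A *log* is a finite set $R$ of nonempty words, closed under nonempty prefixes. Its size is $\ell=|R|$. We write $r\in R$ as $r=u_ra_r$, where $a_r$ is a symbol. The word $r$ *covers* the last transition that it takes, whose guard is denoted $G_r$. The log *covers* $\mathcal P$ if every transition is covered by some $r\in R$. □

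If $R$ covers $\mathcal P$, then $m\le\ell$. The learner knows only $Act$, $b$ and $R$.

For symbols $a,y$ with the same action, let $[a,y]$ be the smallest box containing both, and let $\|a-y\|$ be their $\ell_1$-distance. For a guard $G$ of that action, let $\mathrm{gate}(a,G)$ be the point of $G$ nearest to $a$. The following facts hold coordinate by coordinate.

- (B1) If $a,y\in G$, then $[a,y]\subseteq G$.
- (B2) If $y\in G$, then $\mathrm{gate}(a,G)\in[a,y]$.

## 3 Inference from a Log

The guard $G_r$ need not be observable, since adjacent transitions may behave alike. We therefore maintain an upper approximation of it, and use logged words only to predict outputs.

We first extrapolate the output around each $r=ua\in R$. Let $e_i$ be the $i$th unit vector. For $y$ with the same action as $a$, put

$$\varphi_r(y)=\lambda(ua)+\sum_{i:\,y_i\ne a_i}|y_i-a_i|\,\bigl(\lambda(u\,(a+\sigma_ie_i))-\lambda(ua)\bigr),$$

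where $\sigma_i$ is the sign of $y_i-a_i$. At most $2k+1$ queries determine $\varphi_r$. The function is affine on each box $[a,y]$. If $y\in G_r$, then all symbols used in the sum lie in $G_r$ by (B1). Hence

$$\varphi_r(y)=\lambda(u_ry)\qquad\text{for all }y\in G_r. \tag{1}$$

**Definition 3.** A *table* consists of a set of *links* $E\subseteq(R\cup\{\varepsilon\})\times R$ and, for each $r\in R$, a set $X_r$ of symbols with the action of $a_r$. It is *sound* if

- $(s,r)\in E$ whenever $\delta(s)=\delta(u_r)$, and
- $X_r\cap G_r=\emptyset$ for all $r$.

The *candidate guard* $C_r$ consists of the symbols $y$ with the action of $a_r$ such that $[a_r,y]\cap X_r=\emptyset$. □

By (B1), a sound table has $G_r\subseteq C_r$. The initial table, which has all links and empty sets $X_r$, is sound.

**Definition 4.** An *explanation* of a nonempty word $w=w_1\cdots w_L$ is a sequence $r_1,\dots,r_L$ in $R$ such that $(r_{i-1},r_i)\in E$ and $w_i\in C_{r_i}$ for all $i$, where $r_0=\varepsilon$. Its *prediction* is $\varphi_{r_L}(w_L)$. A *conflict* is a word together with two explanations whose predictions differ. □

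**Lemma 1.** *In a sound table, every nonempty word $w$ that takes only covered transitions has an explanation that predicts $\lambda(w)$.*

*Proof.* Let $r_i$ cover the $i$th transition taken by $w$. Then $\delta(r_{i-1})=\delta(u_{r_i})$, so $(r_{i-1},r_i)\in E$. Also $w_i\in G_{r_i}\subseteq C_{r_i}$. The prediction is right by (1). □

Fix an order on $R$. A table defines a deterministic machine $\mathcal H$ with states $R\cup\{\varepsilon\}$ and initial state $\varepsilon$. On reading $y$ in state $s$, it moves to the first $r$ with $(s,r)\in E$ and $y\in C_r$, and outputs $\varphi_r(y)$. Its guards are boolean combinations of comparisons with constants.

**Theorem 1.** *If $R$ covers $\mathcal P$ and the table is sound and has no conflict, then $\mathcal H$ is completely specified and equivalent to $\mathcal P$.*

*Proof.* Given $s$ and $y$, let $r$ cover the transition that $\mathcal P$ takes from $\delta(s)$ on $y$. Then $(s,r)\in E$ and $y\in C_r$, so $\mathcal H$ has a move. The run of $\mathcal H$ on $w$ is an explanation. By Lemma 1, some explanation predicts $\lambda(w)$. As there is no conflict, they all do. □

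Absence of conflicts is a property of the table alone. Thus the learner can recognize that it has finished without asking anyone.

## 4 An Algorithm for Inference from a Log

The algorithm removes conflicts by deleting links and enlarging the sets $X_r$. There are exponentially many symbols that could soundly be added to $X_r$. The next lemma lets us always add one from a small set, although we do not know that set.

**Lemma 2 (Descent).** *Let $a,y$ have the same action, and let $q$ be a state. Let $\Delta$ be a vector-valued function on $[a,y]$ that is affine on $[a,y]\cap G$ for each guard $G$ leaving $q$. Suppose $\Delta(y)\neq0$. With $O(mk^2(k+b)^2)$ evaluations of $\Delta$, and without knowing the guards, one can find $z\in[a,y]$ such that*

$$\Delta(z)\ne0\quad\text{and}\quad\|z-\mathrm{gate}(a,G)\|\le1,$$

*where $G$ is the guard leaving $q$ that contains $z$.*

*Proof.* A *move* from $z$ leads to a point of $[a,z]$ by changing one coordinate by a power of two (possibly 1), or two coordinates by 1 each. There are at most $kb+k^2$ moves. A move is *admissible* if $\Delta\neq0$ at the new point. Starting at $y$, we take a longest admissible move until none exists.

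Let $z\in G$ be the current point, $g=\mathrm{gate}(a,G)$, and $\rho=\|z-g\|$. By (B1) and (B2), $\Delta$ is affine on $[g,z]$. We claim that if $\rho\ge2$, there is an admissible move of length at least $\rho/(4k)$. Let $d\ge\rho/k$ be the largest difference between a coordinate of $z$ and that of $g$.

- If $d\geq2$, choose $j\ge1$ with $2^j\le d<2^{j+1}$. The moves of lengths $2^j$ and $2^{j-1}$ in that coordinate stay in $[g,z]$. On this line $\Delta$ is affine and not identically zero, so it has at most one zero. One of the two moves is therefore admissible, and its length exceeds $d/4$.
- If $d=1$, then $\rho\le k$, and $z$ differs from $g$ in at least two coordinates. Let $z',z'',z'''$ result from changing the first, the second, and both. Then $\Delta(z)=\Delta(z')+\Delta(z'')-\Delta(z''')$, so one of these three moves is admissible.

The walk thus stops only when $\rho\le1$.

A move that stays in $G$ reduces $\rho$ by its length. Since $\rho<k2^b$, only $O(k(b+\log k))$ moves start in $G$. Every coordinate changes monotonically, so by (B1) the walk never returns to a guard that it has left. There are at most $m$ guards, and the bound follows. □

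**Lemma 3 (Refinement).** *Given a conflict in a sound table, one can use $O(\log\ell+mk^2(k+b)^2)$ membership queries to do one of the following, preserving soundness:*

- *delete a link, or*
- *add to some $X_r$ a new symbol within distance 1 of $\mathrm{gate}(a_r,G)$, for a guard $G$ leaving $\delta(u_r)$.*

*Proof.* Let the two explanations be $(r_i)$ and $(r_i')$. If $(r_i,r'_i)=(r_j,r'_j)$ with $i<j$, deleting positions $i,\dots,j-1$ leaves a conflict. We may therefore assume that the word $w$ has length $L\le\ell^2$.

Query $\lambda(w)$. At least one explanation, say $(r_i)$, predicts a different value. Put $v_i=w_i\cdots w_L$, and consider the sequence

$$\lambda(r_0v_1),\ \lambda(u_{r_1}v_1),\ \lambda(r_1v_2),\ \lambda(u_{r_2}v_2),\ \dots,\ \lambda(r_{L-1}v_L),\ \lambda(u_{r_L}v_L),\ \varphi_{r_L}(w_L).$$

Its first and last entries differ. Binary search finds two adjacent entries that differ. There are three cases.

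1. $\lambda(r_{i-1}v_i)\neq\lambda(u_{r_i}v_i)$. Then $\delta(r_{i-1})\ne\delta(u_{r_i})$, and we delete the link $(r_{i-1},r_i)$.
2. $\lambda(u_{r_i}v_i)\ne\lambda(r_iv_{i+1})$ for some $i<L$. Put $r=r_i$, $y=w_i$, and $\Delta(z)=\lambda(u_rzv_{i+1})-\lambda(rv_{i+1})$. This function is constant on each guard leaving $\delta(u_r)$, and zero on $G_r$.
3. $\lambda(u_{r_L}w_L)\neq\varphi_{r_L}(w_L)$. Put $r=r_L$, $y=w_L$, and $\Delta(z)=\lambda(u_rz)-\varphi_r(z)$. Within $[a_r,y]$, this function is affine on each guard leaving $\delta(u_r)$. It is zero on $G_r$ by (1).

In cases 2 and 3 we have $\Delta(y)\ne0$. Apply Lemma 2 to $a_r$ and $y$, and add the resulting $z$ to $X_r$. Since $\Delta(z)\ne0$, we have $z\notin G_r$. Since $z\in[a_r,y]$ and $y$ was in $C_r$, the symbol $z$ is new. □

We can now state the main result. Running times are measured in $\ell,m,k,b$, the bit length of outputs, and the length of any word supplied.

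**Theorem 2.** *Let $N=(\ell+m)^3k^3(k+b)^2$.*

*(a) If $R$ covers $\mathcal P$, a deterministic learner stops after $O(N)$ membership queries, and no equivalence query, with a machine equivalent to $\mathcal P$. It runs in polynomial time with an NP oracle.*

*(b) For any log $R$, a deterministic simulator with no NP oracle processes an arbitrary sequence of words, in polynomial time per word. It returns $\lambda(w)$ for every $w$ that takes only covered transitions. It asks $O(N)$ membership queries in total, however long the sequence is.*

*Proof.* Both procedures determine the functions $\varphi_r$, start from the initial table, and thereafter query only through Lemma 3. At most $\ell(\ell+1)$ links can be deleted. Each $X_r$ can receive at most $m(2k+1)$ symbols. There are thus $O((\ell+m)^2k)$ refinements, which use $O(N)$ queries.

(a) We refine until no conflict remains, and apply Theorem 1. To find a conflict, call a pair $(r,r')$ *usable* if $C_r\cap C_{r'}\ne\emptyset$, and *final* if this set contains some $y$ with $\varphi_r(y)\ne\varphi_{r'}(y)$. An NP oracle decides both properties and supplies witnesses. Draw an edge from $(s,s')$ to each usable $(r,r')$ with $(s,r),(s',r')\in E$. A conflict exists exactly when a final pair is reachable from $(\varepsilon,\varepsilon)$, and the witnesses along such a path spell its word.

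(b) Given $w$, a forward pass finds all $r$ that end an explanation of $w$, with one explanation for each. If two predictions differ, we refine and repeat. Otherwise we return the common prediction, or "unknown" if there is no explanation. Lemma 1 gives correctness. □

After (a), a shortest description of $\mathcal P$ in the form of Definition 1 can be found by exhaustive search against $\mathcal H$, with no further queries.

The case of one state says that a decision tree with threshold tests and affine leaves is determined by polynomially many queries, given one point in each leaf.

*Logs without errors.* Logs often show only valid behavior. Call a transition of a boolean acceptor *live* if an accepting state is reachable from its target.

**Corollary 1.** *Let $\mathcal P$ be a boolean acceptor in which the guards for each state and action are the leaves of a decision tree. If $R$ covers the live transitions, then $\mathcal P$ can be identified with a number of membership queries polynomial in $\ell$, $k$ and $|Act|$.*

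*Proof.* Merge the states from which nothing is accepted into a sink, with one loop per action. Replace each maximal subtree without a live leaf by a single leaf. We build a log that covers this equivalent system.

Add the words $s\,\alpha(0,\dots,0)$ for $s\in R\cup\{\varepsilon\}$ and $\alpha\in Act$. Every state other than the sink is reached by some such $s$, so these words cover its one-leaf trees. Add also the words $u_rz$ with $\|z-a_r\|=1$. Any other non-live leaf has a live leaf in its sibling subtree. Flipping the parameter tested at its parent, in a representative of that live leaf, covers it.

Finally, extend each added word by one symbol of each action, to cover the sink. Apply Theorem 2. □

*Conformance testing.* When a specification $\mathcal S$ is given, neither adaptivity nor an NP oracle is needed. Let $\mathcal S$ be a parameterized system with $m_{\mathcal S}$ transitions. As in the W-method [Cho78], let $W$ be a set of nonempty words that separates all inequivalent states of $\mathcal S$. Let $T$ contain

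- the words $sv$, for $s\in R\cup\{\varepsilon\}$ and $v\in W$, and
- the words $u_rgv$ for $v\in W$, and $u_rz$ for $\|z-g\|\le1$. Here $r\in R$ and $g=\mathrm{gate}(a_r,G)$, where $G$ ranges over the guards of $\mathcal S$ that leave $\delta_{\mathcal S}(u_r)$ and have the action of $a_r$.

Thus $|T|=O(\ell\, m_{\mathcal S}(|W|+k))$.

**Theorem 3.** *If $R$ covers $\mathcal P$, and $\mathcal P$ agrees with $\mathcal S$ on $T$, then $\mathcal P$ is equivalent to $\mathcal S$.*

*Proof.* Write $\equiv$ for equivalence of states of $\mathcal S$. Consider two words, each of which is $\varepsilon$, a logged word, or one of the words $u_rg$. If they reach the same state of $\mathcal P$, the tests with $W$ show that they reach equivalent states of $\mathcal S$.

We show by induction that each word $w$ has some $s\in R\cup\{\varepsilon\}$ with $\delta(w)=\delta(s)$ and $\delta_{\mathcal S}(w)\equiv\delta_{\mathcal S}(s)$. For $w=\varepsilon$ take $s=\varepsilon$. For the step, let $r$ cover the transition from $\delta(w)$ on $y$. By the first paragraph, $\delta_{\mathcal S}(u_r)\equiv\delta_{\mathcal S}(w)$.

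Let $G$ be the guard leaving $\delta_{\mathcal S}(u_r)$ that contains $y$, and let $g=\mathrm{gate}(a_r,G)$. By (B1) and (B2), $g\in G_r$, so $\delta(u_rg)=\delta(r)=\delta(wy)$. Hence

$$\delta_{\mathcal S}(r)\equiv\delta_{\mathcal S}(u_rg)=\delta_{\mathcal S}(u_ry)\equiv\delta_{\mathcal S}(wy),$$

which completes the step.

After $u_r$, both outputs are affine on the box $G\cap G_r$, and they agree at $g$ and its neighbors. They therefore agree at $y$, and so the two systems agree on $wy$. □

## 5 Lower Bounds

We now return to the setting of [BJR06]. The learner has no log, but may ask equivalence queries whose conjectures are boolean acceptors. Logarithms are to base 2.

**Theorem 4.** *There is a constant $\gamma>0$ such that the following holds for all large $m$, with $M=m^{\gamma\log m/\log\log m}$. Suppose a learner asks fewer than $M$ membership and equivalence queries, and all its conjectures, including its final answer, are boolean acceptors with fewer than $M$ transitions. Then it fails on some boolean acceptor with at most three states, at most $m$ transitions, and one action of arity at most $m$. If it is randomized, it fails with probability greater than $1/2$.*

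The proof constructs a boolean function $f$ that requires many disjoint guards, although on every small set of inputs it agrees with a small decision tree.

*The function.* Let $n\ge16$, $t=\lfloor n/\log n\rfloor$ and $h=nt$. A *column* is a pair $c=(i,j)$ with $1\le i\le n$ and $0\le j<t$. A *row* is a string $p\in\{0,1\}^n$.

A *ballot* has one bit for each pair $\{i,i'\}\subseteq\{1,\dots,n\}$, telling which of the two wins, and a field of $\lceil\log t\rceil$ bits for each $i$. It *names* $(i,j)$ if $i$ wins all its pairs and field $i$ holds $j$. A ballot names at most one column. Naming $c$ is a conjunction $\nu_c$ of at most $2n$ literals, and each bit of a ballot occurs in at most $2t$ of these conjunctions.

For each column $c$, the parameters of $f$ include

- a bit $x_{c,p}$ for each row $p$,
- a pointer $d_c\in\{0,1\}^n$, and
- a ballot $(c,s)$ for each $s\in\{1,\dots,n\}$.

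Ballot $(c,s)$ is *excused* if $x_{c,p}=0$ for all rows $p$ with $p_s\ne d_{c,s}$. We set $f=1$ exactly when some column $c^*$ satisfies both of the following:

1. $x_{c^*,p}=1$ for all $p$.
2. At most $2t$ ballots fail to name $c^*$, and each of them is excused.

The number of parameters is $2^{O(n)}$.

**Lemma 4.** *Every partition of the inputs into boxes on which $f$ is constant has at least $2^{h/4}$ parts.*

*Proof.* Suppose there are fewer. Call a part *narrow* if it fixes fewer than $h/4$ ballot bits. A uniformly random setting of the ballots is compatible with any given other part with probability at most $2^{-h/4}$. So some setting $y$ is compatible only with narrow parts.

For a choice $\pi=(\pi_c)$ of one row per column, let $z(\pi)$ be the input with ballots $y$, pointers $d_c=\pi_c$, and $x_{c,p}=1$ exactly when $p=\pi_c$. Then $f(z(\pi))=0$.

Let $Q$ be a part containing some $z(\pi)$, so that $Q$ is narrow. Say that $Q$ *touches* $c$ if it fixes some $x_{c,p}$ or some bit of $d_c$. We claim that $Q$ touches at least $h/2$ columns.

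Otherwise, more than $h/4$ columns are untouched and have no fixed bit in their own ballots. Each fixed ballot bit occurs in $\nu_c$ for at most $2t$ columns. By averaging, one of these columns $c^*$ has fewer than $2t$ fixed bits, over all ballots, that occur in $\nu_{c^*}$.

Change $z(\pi)$ by setting all $x_{c^*,p}$ to 1, and by making $\nu_{c^*}$ true in every ballot where $Q$ fixes none of its bits. The new input is still in $Q$. Fewer than $2t$ ballots fail to name $c^*$. They belong to columns $c\neq c^*$, whose only 1 is in row $d_c$, so they are excused. Hence $f=1$ on the new input. This contradiction proves the claim.

For each such $Q$, the set $\{\pi:z(\pi)\in Q\}$ is a product $\prod_cB_c$ of nonempty sets of rows, and $B_c$ is a proper subset whenever $Q$ touches $c$. These products partition the set of all $\pi$.

Following [ABHK02], choose independently for each column a uniformly random set $A_c$ of rows of odd size. If $B_c$ is proper, then $|A_c\cap B_c|$ is odd with probability $1/2$. So each product meets $\prod_cA_c$ in an odd number of points with probability at most $2^{-h/2}$. Some product always does so, because $\prod_cA_c$ has odd size. There are therefore at least $2^{h/2}$ parts, a contradiction. □

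**Lemma 5.** *There is a random decision tree $T_\pi$, always with $2^{O(n)}$ leaves, such that $\Pr[T_\pi(z)\ne f(z)]\le2^{-h/2}$ for every input $z$.*

*Proof.* First suppose that some ballot is known not to be excused. Then $f$ can be computed exactly as follows.

1. Any witness $c^*$ must be named by this ballot. Read $n-1$ of its pair bits, eliminating one index each time, and then the field of the remaining index. This leaves at most one candidate $c^*$, and has at most $2^nt$ outcomes. Reject if there is no candidate.
2. In every ballot, read the literals of $\nu_{c^*}$ until one is false. Reject once more than $2t$ ballots have failed. An outcome is determined by the at most $2t+1$ false literals found, among at most $2n^4$. There are at most $(2n^4+1)^{2t+1}$ outcomes.
3. Read $d_{c,s}$ for each failed ballot $(c,s)$. There are at most $4^t$ outcomes.
4. What remains is one conjunction over the bits $x_{c,p}$. Testing it has at most $h2^n+1$ outcomes.

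Since $t\log n\le n$, this *check* has $2^{O(n)}$ leaves.

Now choose the rows $\pi_c$ independently and uniformly. The tree $T_\pi$ treats the columns in order. At column $c$ it reads $x_{c,\pi_c}$, and goes on to the next column if this bit is 0. Otherwise it compares $d_c$ with $\pi_c$, bit by bit.

- If they first differ at $s$, then ballot $(c,s)$ is not excused, and the tree runs the check.
- If $d_c=\pi_c$, we have a *coincidence*. At the $t$th coincidence the tree gives up and rejects. At an earlier one it reads $x_{c,p}$, where $p$ is $\pi_c$ with its first bit flipped. If this bit is 1, then ballot $(c,1)$ is not excused, and the tree runs the check. If it is 0, the tree goes on.

If all columns are passed, each contains a 0, and the tree correctly rejects.

Up to the start of a check, a path is determined by its at most $t$ coincidences, its last column, and one of $O(n)$ exits. There are $(h+1)^{t+1}O(n)=2^{O(n)}$ such paths, so $T_\pi$ has $2^{O(n)}$ leaves.

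The tree errs only if $d_c=\pi_c$ for at least $t$ columns. As $h\le 2^{n/2}$, this has probability at most $(h2^{-n})^t\le2^{-h/2}$. □

*Proof of Theorem 4.* Let $L_f$ consist of the one-symbol words on which $f=1$. Let $\mathcal P_\pi$ accept the one-symbol words accepted by $T_\pi$. It needs an initial state, an accepting state and a sink, and the guards of the initial state are the reachable leaves of $T_\pi$.

Choose $n=\Theta(\log m)$ so that the arity and the number of transitions are at most $m$. Then $h=\Omega(\log^2m/\log\log m)$, and $M\le2^{h/4}$ for a suitable $\gamma$.

Answer the learner's membership queries according to $L_f$. By Lemma 4, applied to the guards of its initial state, every conjecture differs from $L_f$ on a one-symbol word. Return the first such word as the counterexample.

The queries, and a counterexample to the final answer, involve at most $M+1$ one-symbol words. By Lemma 5, $\mathcal P_\pi$ agrees with $L_f$ on all of them with probability at least $1-(M+1)2^{-h/2}>1/2$. It agrees with $L_f$ on all words of other lengths.

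In this event the same run occurs with $\mathcal P_\pi$ as SUT, against an oracle that prefers the above counterexamples whenever they are valid, and the final answer is wrong. Averaging over $\pi$ gives a fixed system on which the learner fails with probability greater than $1/2$. □

Finally, two of the assumptions in Theorem 2(a) cannot be dropped.

**Proposition 1.** *Exact inference by membership queries requires exponentially many queries, already for one state, if (i) a single transition may be uncovered, or (ii) guards may compare two parameters for equality.*

*Proof.* (i) For $0<c<2^b-1$, take the guards $p<c$, $p=c$ and $p>c$, with outputs $0,1,0$. The symbols $0$ and $2^b-1$ cover two of the transitions. A query answered by 0 excludes at most one $c$.

(ii) Let $b=1$ and $S\subseteq\{2,\dots,k-1\}$. For $1<i<k$, let test $i$ be $p_i=p_1$ if $i\in S$, and $p_i=p_k$ otherwise. Take the guards "test $i$ is the first to fail", with output 0, and "all tests pass", with output 1.

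The log $\{0,e_2,\dots,e_{k-1}\}$ covers each of these $2^{k-2}$ systems. Constant vectors pass in all of them, and any other vector passes in at most one. Answering 0 on the latter excludes at most one $S$ per query. □

## 6 Conclusions

One representative per transition determines a parameterized system after polynomially many membership queries, including its integer guards and affine outputs. Transition coverage thus takes the place of both the equivalence oracle and the bound on the number of states. If coverage is incomplete, the simulator is still right on every word composed of covered transitions. In contrast, equivalence queries on parameterized systems cannot give polynomial effort, even for boolean acceptors with three states.

The main open question is whether Theorem 2(a) holds in polynomial time without an NP oracle. It is also open whether Corollary 1 extends to guards that do not form decision trees. We have not optimized the polynomial bounds or implemented the algorithm.
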